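# Transferred Discrepancy: The Optimal Accuracy for Comparing Wide Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

The transferred discrepancy (TD) of Feng, Zhai, He, Wang and Dong compares two representations through the predictions of heads trained on them. Their main theorem gives the large-sample limit of the worst-case TD under linear probing, for fixed widths and under a side condition. We remove the side condition and replace convergence by a finite-sample bound on the relative error. We then determine how accurately any procedure can recover this limit from Gaussian features when the widths grow with the sample size $n$. For equal widths $p$ with $p/n\to\gamma\in(0,1)$ and an arbitrary joint covariance, the optimal approximation factor is exactly

$$\sqrt{\frac{1+\sqrt{2\gamma}}{1-\gamma}}.$$

An explicit function of the sample canonical correlations attains it. For all widths $p\le p'<n$, the minimax relative error has order $\min\{1,(pp'/(n(n-p')))^{1/4}\}$.

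## 1 Introduction

A pretrained network is often used by fitting a linear head to its features. This suggests comparing two networks by how much their heads can disagree. Feng et al. [1] formalized the idea as the transferred discrepancy. Their main theorem expresses the limiting worst-case disagreement through the canonical correlations of the two representations.

That theorem fixes the widths and lets the sample size grow. A typical comparison, however, might use 2,048 features and 10,000 test images. At this ratio the sample canonical correlations are far from the population ones. Moreover, TD is a maximum over tasks, so a single direction can determine its value while leaving almost no trace in the data. This raises a question:

<p align="center"><i>How accurately can the worst-case difference between two representations be measured?</i></p>

We give three results.

1. **The limit and a relative error bound.** Theorem 1 gives the limit for all widths and all covariances. Its finite-sample bound does not deteriorate when the representations are nearly identical.
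2. **The exact optimal accuracy.** Theorem 2 is our main result. For Gaussian features of equal width proportional to $n$, it identifies the best approximation factor among all estimators. No rank, eigengap or limiting spectrum is assumed.
3. **The optimal rate for all widths.** Theorem 3 gives the Gaussian minimax rate whenever $p\le p'<n$. Uniformly consistent estimation is possible exactly when $p/(n-p')\to0$.

## 2 Related Work

Representations are commonly compared by canonical correlation analysis (CCA) [2] or centered kernel alignment [3]. Prediction-based distances introduced after TD include GULP [4] and the uniform kernel prober [5]. For bounded features and ridge parameter $\lambda>0$, the bound in [4] gives an additive error of order $\lambda^{-3}n^{-1/2}$, up to a logarithm. Dimension-free bounds for a kernel distance appear in [6]. These works treat different functionals. We know of no earlier optimality result for TD.

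High-dimensional sample canonical correlations were studied under independence in [7], for finitely many nonzero correlations in [8, 9], and through their limiting spectral distribution in [10]. Ma and Li [11] showed that subspace estimation improves for correlations near one. Our estimator builds on the known idea of mapping sample eigenvalues back to population eigenvalues through an empirical Stieltjes transform [12, 13, 9]. We need a guarantee for this map that is uniform over all spectra and scales.

The constant in Theorem 2 comes from the phase transition for spiked Fisher matrices [14]. Johnstone and Onatski [15] proved contiguity of the eigenvalue laws below that transition, and below the CCA transition. Our proofs also use the free probability comparison of Bandeira, Boedihardjo and van Handel [16], a Fock space factorization in the spirit of Lehner [17], and the truncated second moment method, as used for spiked models in [19].

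## 3 Transferred Discrepancy (TD)

Let $\mathbf z\in\mathbb R^p$ and $\mathbf z'\in\mathbb R^{p'}$, with $p\le p'$, be mean-zero features of a random input. Their joint covariance is

$$\Sigma=\begin{bmatrix}A&B\\B^\top&C\end{bmatrix},$$

where $A$ and $C$ are invertible. The canonical correlations $1\ge\sigma_1\ge\dots\ge\sigma_p\ge0$ are the singular values of $A^{-1/2}BC^{-1/2}$. The columns of $Z\in\mathbb R^{p\times n}$ and $Z'\in\mathbb R^{p'\times n}$ are the features of $n$ independent inputs. Hats denote sample quantities, so $\hat A=ZZ^\top/n$.

For a set $\mathcal S$ of label vectors, least-squares heads give

$$\mathrm{TD}(Z,Z';\mathcal S)=\max_{Y\in\mathcal S}\frac1n\left\|Y\left[Z^\top(ZZ^\top)^{-1}Z-Z'^\top(Z'Z'^\top)^{-1}Z'\right]\right\|_2^2 .$$

**Representative Task Set.** Following [1], let

$$\mathcal S^*=\{\alpha A^{-1/2}Z+\alpha'C^{-1/2}Z':\ \|\alpha\|_2\le1,\ \|\alpha'\|_2\le1\}.$$

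The empirical version $\hat{\mathcal S}^*$ uses $\hat A,\hat C$ in place of $A,C$. Put

$$f(\sigma)=2(1-\sigma)(1+\sigma)^2,\qquad \varphi=\frac{\sqrt5-1}{2}.$$

Theorem 2 of [1] states that $\mathrm{TD}(Z,Z';\mathcal S^*)\to\max_jf(\sigma_j)$ almost surely, provided that $p=p'$ or $f(\sigma_p)\ge2$. The last inequality is equivalent to $\sigma_p\le\varphi$.

One may also center the rows of $Z,Z'$ empirically. Theorem 1 then applies to the centered sample covariance, and the Gaussian results hold with $n-1$ in place of $n$.

## 4 Theoretical Properties of the TD Metric

We first strengthen the convergence theorem (4.1). We then give the exact accuracy for equal widths (4.2) and the optimal rate for general widths (4.3), and compare them with the empirical TD (4.4). The proofs are in the appendices.

### 4.1 Convergence Analysis

Define

$$T=\begin{cases}\max_j f(\sigma_j),&p=p'\text{ or }\sigma_p\le\varphi,\\[2pt] 1+(1-\sigma_p^2)+(1-\sigma_p^2)^2,&p<p'\text{ and }\sigma_p>\varphi.\end{cases}\tag{1}$$

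**Theorem 1.** *Suppose that $(1-\varepsilon)\Sigma\preceq\hat\Sigma\preceq(1+\varepsilon)\Sigma$ with $\varepsilon\le1/100$. For both $\mathcal S=\mathcal S^*$ and $\mathcal S=\hat{\mathcal S}^*$,*

$$|\mathrm{TD}(Z,Z';\mathcal S)-T|\le35\,\varepsilon\,T .$$

*In particular, $\mathrm{TD}(Z,Z';\mathcal S)\to T$ almost surely for every fixed feature distribution.*

For Gaussian features and $p'+t\le n$, the covariance inequalities hold with $\varepsilon=O(\sqrt{(p'+t)/n})$ and probability at least $1-2e^{-t}$ [22, Theorem 4.6.1]. Two cases illustrate the theorem.

- **Nested features.** If $p<p'$ and $\mathbf z$ is a linear function of $\mathbf z'$, then $T=1$, whereas $\max_jf(\sigma_j)=0$. The second branch of (1) is therefore needed.
- **Nearly identical features.** If $p=p'$ and $\sigma_p\to1$, then $T\to0$. The error bound shrinks in proportion to $T$.

### 4.2 Exact Accuracy for Equal Widths

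Let $p=p'$. It is convenient to use the coordinates

$$\tau_j=\frac{1-\sigma_j}{1+\sigma_j}\in[0,1],\qquad F(\tau)=\frac{16\tau}{(1+\tau)^3},$$

in which $T=\max_jF(\tau_j)$.

**Gap Estimator.** Define $\hat\tau_j$ from the sample canonical correlations in the same way. For $\zeta>0$, put

$$\hat M(\zeta)=\frac1{2(n-p)}\sum_{j=1}^p\left(\frac{\zeta+\hat\tau_j}{\zeta-\hat\tau_j}+\frac{\zeta\hat\tau_j+1}{\zeta\hat\tau_j-1}\right),\qquad
\hat\omega(\zeta)=\zeta\,\frac{1-\hat M(\zeta)}{1+\hat M(\zeta)} .$$

Let $\delta=1/\log n$, and use the convention $1/0=\infty$.

- Call $\zeta$ a *gap point* if none of the $2p$ numbers $\hat\tau_j^{\pm1}$ lies in $(e^{-\delta}\zeta,e^{\delta}\zeta)$, and $|\hat M(\zeta)|\le1/2$.
- Call $w>0$ *excluded* if $|\log(w/\hat\omega(\zeta))|\le\delta^2$ for some gap point $\zeta$.

The estimator is

$$\hat T^+=\sup\{F(w):\ w\in(0,1]\text{ is not excluded}\},\qquad \sup\emptyset=0 .$$

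Let $\mathcal G$ be the set of all centered Gaussian laws of $(\mathbf z,\mathbf z')$ with $A,C$ invertible.

**Theorem 2.** *Let $p=p'$ and $p/n\to\gamma\in(0,1)$, and set*

$$\kappa=\frac{1+\sqrt{2\gamma}}{1-\gamma}.$$

*(i) For every $K>\kappa$,*

$$\inf_{\mathbb P\in\mathcal G}\mathbb P\left(T\le\hat T^+\le KT\right)\to1 .$$

*(ii) For every $1\le K<\kappa$ there is $c>0$ such that, for all large $n$, every estimator $\tilde T=\tilde T(Z,Z')$ satisfies*

$$\inf_{\mathbb P\in\mathcal G}\mathbb P\left(T\le\tilde T\le KT\right)\le1-c .$$

Thus $\hat T^+/\sqrt\kappa$ approximates $T$ within a factor $\sqrt\kappa+o(1)$, and no estimator achieves a smaller constant factor with probability tending uniformly to one.

At the ratio $\gamma=2048/10000$ the optimal factor is about $1.44$. At $\gamma=1/2$ it is exactly $2$. The theorem also covers $\gamma>1/2$, where the joint sample covariance is singular.

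### 4.3 Optimal Rate for General Widths

**Theorem 3.** *For all integers $1\le p\le p'<n$,*

$$\inf_{\tilde T}\ \sup_{\mathbb P\in\mathcal G:\,T>0}\ \mathbb E\min\left\{1,\left|\log\frac{\tilde T}{T}\right|\right\}\asymp\min\{1,r\},\qquad r=\left(\frac{pp'}{n(n-p')}\right)^{1/4},$$

*with absolute implied constants.*

For $p=p'$, the rate is attained by $\mathrm{TD}(Z,Z';\hat{\mathcal S}^*)$. For $p<p'$, it is attained by evaluating (1) at the adjusted correlations

$$\tilde\sigma_j=\sqrt{\frac{(n\hat\sigma_j^2-p')_+}{n-p'}} .\tag{2}$$

We have $r\to0$ if and only if $p/(n-p')\to0$. Hence the wider representation may have almost as many coordinates as there are samples.

### 4.4 Connection With the Empirical TD

The statistic $\mathrm{TD}(Z,Z';\hat{\mathcal S}^*)$ equals (1) evaluated at the $\hat\sigma_j$. It falls short of the optimum in both settings.

**Equal Widths.** Take $\mathbf z'=\mathbf z+\sqrt\epsilon\,\mathbf e$, where $\mathbf z$ is standard Gaussian and $\mathbf e$ is independent Gaussian noise, and let $\epsilon\to0$. The ratio of the empirical TD to $T$ tends to the top eigenvalue of a ratio of two independent Wishart matrices with $n-p$ and $n$ degrees of freedom.

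For isotropic noise and $\gamma<1/2$, this eigenvalue tends to $\kappa(1+\sqrt{2\gamma})$ by the formula for the Wachter edge [14, 15]. For rank-one noise it tends to $1$. No deterministic rescaling of the empirical TD therefore attains $\kappa$.

**Unequal Widths.** For independent features and $p=1$, $\hat\sigma_1^2$ has a $\mathrm{Beta}(p'/2,(n-p')/2)$ law. When $p'=o(n)$, the empirical TD has error of order $\sqrt{p'/n}$. The optimal rate is $p'^{1/4}/\sqrt n$.

## 5 Conclusion and Future Work

The worst-case TD has a closed-form limit for all widths, and convergence holds in relative error. For Gaussian features we found the optimal estimation rate whenever $p\le p'<n$, and the exact optimal factor for equal widths proportional to $n$. We have not determined the exact factor for unequal widths or for non-Gaussian features.

## References

[1] Y. Feng, R. Zhai, D. He, L. Wang, B. Dong. Transferred discrepancy: Quantifying the difference between representations. arXiv:2007.12446.

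[2] M. Raghu, J. Gilmer, J. Yosinski, J. Sohl-Dickstein. SVCCA: Singular vector canonical correlation analysis for deep learning dynamics and interpretability. NeurIPS, 2017.

[3] S. Kornblith, M. Norouzi, H. Lee, G. Hinton. Similarity of neural network representations revisited. ICML, 2019.

[4] E. Boix-Adserà, H. Lawrence, G. Stepaniants, P. Rigollet. GULP: a prediction-based metric between representations. NeurIPS, 2022.

[5] S. Mukherjee, B. Sriperumbudur. Uniform kernel prober. arXiv:2502.07369.

[6] S. Xiong, S. Harvey, J. Zavatone-Veth, A. Williams. Centered kernel distance: Dimension-free error bounds for comparing neural representations. arXiv:2611.33447.

[7] K. Wachter. The limiting empirical measure of multiple discriminant ratios. Ann. Statist., 1980.

[8] Z. Bao, J. Hu, G. Pan, W. Zhou. Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. Ann. Statist., 2019.

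[9] A. Bykhovskaya, V. Gorin. High-dimensional canonical correlation analysis. arXiv:2306.16393.

[10] X. Zhang. The limiting spectral distribution of the sample canonical correlation matrix. arXiv:2309.13369.

[11] Z. Ma, X. Li. Subspace perspective on canonical correlation analysis: Dimension reduction and minimax rates. arXiv:1605.03662.

[12] X. Mestre. Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. IEEE Trans. Inform. Theory, 2008.

[13] Z. Bai, X. Ding. Estimation of spiked eigenvalues in spiked models. Random Matrices Theory Appl., 2012.

[14] R. Nadakuditi, J. Silverstein. Fundamental limit of sample generalized eigenvalue based detection of signals in noise using relatively few signal-bearing and noise-only samples. IEEE J. Sel. Top. Signal Process., 2010.

[15] I. Johnstone, A. Onatski. Testing in high-dimensional spiked models. Ann. Statist., 2020.

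[16] A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. Invent. Math., 2023. arXiv:2108.06312.

[17] F. Lehner. Computing norms of free operators with matrix coefficients. Amer. J. Math., 1999.

[18] U. Haagerup, S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. Ann. of Math., 2005.

[19] A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. Ann. Statist., 2018.

[20] E. Lehmann, J. Romano. *Testing Statistical Hypotheses*, 3rd ed. Springer, 2005.

[21] J. Bondar, P. Milnes. Amenability: A survey for statistical applications of Hunt–Stein and related conditions on groups. Z. Wahrsch. Verw. Gebiete, 1981.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Limits of Transferred Discrepancy

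### A.1 Proof of Theorem 1

**The population value.** Let $\mathcal L,\mathcal L'\subset L^2$ be the spans of the coordinates of $\mathbf z,\mathbf z'$. Work in $\mathcal L+\mathcal L'$, and let $P,P'$ be the orthogonal projections onto $\mathcal L,\mathcal L'$. A task is $y=x+x'$, with $x,x'$ in the unit balls of $\mathcal L,\mathcal L'$. We claim that

$$T=\max_y\|(P-P')y\|^2 .$$

Let $\beta,\beta'$ be the coordinates of $x,x'$ in canonical orthonormal bases. Expanding as in [1] gives

$$\|(P-P')y\|^2=\sum_{j\le p}(1-\sigma_j^2)(\beta_j^2+\beta_j'^2+2\sigma_j\beta_j\beta_j')+\sum_{k>p}\beta_k'^2 .$$

The $j$-th term is at most $f(\sigma_j)(\beta_j^2+\beta_j'^2)/2$. In the first case of (1), either the last sum is empty or $\max_jf(\sigma_j)\ge2$. The maximum is then $\max_jf(\sigma_j)$, attained at $\beta_j=\beta'_j=1$ for a maximizing $j$.

In the second case put $s=1-\sigma_p^2$ and $b=(\sum_{j\le p}\beta_j'^2)^{1/2}$. Both $1-\sigma^2$ and $\sigma(1-\sigma^2)$ decrease on $[\varphi,1]$. By Cauchy–Schwarz the expression is at most

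$$s(1+b^2+2\sigma_pb)+1-b^2=1+s+s^2-(s-\sigma_pb)^2 .$$

Equality holds for $\beta_p=1$, $\beta'_p=b$ and $\beta'_{p+1}=\sqrt{1-b^2}$. Taking $b=s/\sigma_p<1$ proves the claim.

**The perturbation bound.** Write the sample inner product as $\langle\cdot,S\,\cdot\rangle$, so that $\|S-I\|\le\varepsilon$. Let $\hat P,\hat P'$ be the projections for this inner product. All norms below are population norms. Since

$$\hat P-P=(PSP|_{\mathcal L})^{-1}P(S-I)(I-P),$$

we have $\|\hat P-P\|\le e:=\varepsilon/(1-\varepsilon)$. The same bound holds for $\hat P'-P'$.

Put $\Gamma=(I-P)P'$ and $\Gamma'=(I-P')P$, and define $\hat\Gamma,\hat\Gamma'$ likewise. Tasks with $x=0$ or $x'=0$ show that $\|\Gamma\|,\|\Gamma'\|\le\sqrt T$. The sample and population projections have the same ranges, so

$$\hat\Gamma=(I-\hat P)\Gamma\hat P',\qquad \Gamma=(I-P)\Gamma P' .$$

Hence $\|\hat\Gamma-\Gamma\|\le(2e+e^2)\sqrt T$, and similarly for $\Gamma'$.

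Next, $P-P'=\Gamma'^*-\Gamma$ and $\hat P-\hat P'=S^{-1}\hat\Gamma'^*S-\hat\Gamma$. Every operator $X$ satisfies $\|S^{-1}XS-X\|\le2e\|X\|$. Therefore

$$\|(\hat P-\hat P')-(P-P')\|\le\left[2(2e+e^2)+2e(1+e)^2\right]\sqrt T\le7\varepsilon\sqrt T .$$

Tasks have norm at most $2$, so $\max_y\|(\hat P-\hat P')y\|^2$ lies between $(1-14\varepsilon)^2T$ and $(1+14\varepsilon)^2T$. Measuring predictions in the sample norm contributes a factor in $[1-\varepsilon,1+\varepsilon]$. Using the sample unit balls, as $\hat{\mathcal S}^*$ does, contributes a factor in $[(1+\varepsilon)^{-1},(1-\varepsilon)^{-1}]$. For $\varepsilon\le1/100$ the total factor lies in $[1-35\varepsilon,1+35\varepsilon]$.

Almost sure convergence follows from the strong law of large numbers on the range of $\Sigma$. ∎

## B Accuracy of the Gap Estimator

In this appendix $\gamma$ denotes $p/n$, and $n$ is large. Constants depend only on $K$ and $\lim p/n$.

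If $T=0$, then all $\hat\tau_j=0$ and $\hat M\equiv0$. Every $w$ is excluded, so $\hat T^+=0$. We may thus assume $\tau_{\max}=\max_j\tau_j>0$. Since $2\tau\le F(\tau)\le16\tau$ on $[0,1]$,

$$F(w)\ge T\quad\Longrightarrow\quad w\ge\tau_{\max}/8 .\tag{3}$$

### B.1 A Linearization at Every Scale

Sample canonical correlations are invariant under invertible linear maps of each representation. We may therefore take

$$Z^\top/\sqrt n=U+V,\qquad Z'^\top/\sqrt n=U-V,$$

where $U=\Xi_1/\sqrt n$, $V=\Xi_2\,\mathrm{diag}(\sqrt{\tau_j})/\sqrt n$, and $\Xi_1,\Xi_2$ are independent standard Gaussian $n\times p$ matrices.

Call $(w,x)$ *admissible* if $\tau_{\max}/8\le w\le1$ and $1/4\le x\le4$. For such a pair define

$$E_1=[\,U,\ w^{-1/2}V\,],\quad E_2=[\,w^{1/2}V,\ U\,],\quad
H=\begin{bmatrix}0&E_1^\top&E_2^\top\\E_1&-I_n&0\\E_2&0&x^{-1}I_n\end{bmatrix},$$

and put $S_1=E_1^\top E_1$ and $S_2=E_2^\top E_2$.

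Write $H=H_0+\sum_{l\ge1}\xi_lH_l$, where the $\xi_l$ are the entries of $\Xi_1,\Xi_2$. Its free model is

$$H_{\rm free}=H_0\otimes1+\sum_{l\ge1}H_l\otimes(\ell_l+\ell_l^*).$$

Here the $\ell_l$ are creation operators on the full Fock space. They satisfy $\ell_l^*\ell_{l'}=\mathbf 1_{l=l'}$, and $\ell_l^*$ annihilates the vacuum. Let $\mathsf E$ denote the matrix-valued vacuum expectation. Put

$$G(z)=\mathsf E(H_{\rm free}-z)^{-1},\qquad \mathcal V(Y)=\sum_{l\ge1}H_lYH_l .$$

We use three published facts. In them, $v^2$ is the operator norm of the covariance matrix of the entries of $H$, $\tilde v^4=v^2\|\mathcal V(I)\|$, and $d$ is the dimension of $H$.

- **(F1)** [16, Theorem 2.1]. With probability at least $1-e^{-t^2}$, every eigenvalue of $H$ is within $O(\tilde v(\log d)^{3/4}+vt)$ of the spectrum of $H_{\rm free}$.
- **(F2)** [16, Theorem 2.8]. For $\eta>0$, $\|\mathbb E(H-\mathrm i\eta)^{-1}-G(\mathrm i\eta)\|\le\tilde v^4\eta^{-5}$.
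- **(F3)** [18]. For $\operatorname{Im}z>0$, $(H_0-z-\mathcal V(G(z)))\,G(z)=I$.

Assign the weights $(u_i,v_i)=(1,w\tau_j)$ to the coordinate $i=j$, and $(u_i,v_i)=(\tau_j/w,1)$ to the coordinate $i=p+j$. Then $1\le u_i+v_i\le9$. Let $\mathcal A$ be the algebra of matrices $Y=\mathrm{diag}((y_i)_{i\le2p};\,y'I_n;\,y''I_n)$. Independence of $U$ and $V$ gives

$$\mathcal V(Y)=\mathrm{diag}\left((u_iy'+v_iy'')_{i\le 2p};\ \frac1n\sum_iu_iy_i\,I_n;\ \frac1n\sum_iv_iy_i\,I_n\right).\tag{4}$$

For large $|z|$, iterating $Y\mapsto(H_0-z-\mathcal V(Y))^{-1}$ from $0$ converges to $G(z)$ by contraction. The iterates stay in $\mathcal A$. Analytic continuation then gives $G(z)\in\mathcal A$ throughout the upper half-plane.

### B.2 Lemmas for Theorem 2(i)

**Lemma 1.** *Let $\eta=n^{-1/8}$. With probability tending to one uniformly in $(\tau_j)$, the following hold for all admissible $(w,x)$.*

*(a) Every eigenvalue of $H$ is within $\eta$ of the spectrum of $H_{\rm free}$.*

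*(b) Every diagonal entry of $(H-\mathrm i\eta)^{-1}-G(\mathrm i\eta)$ is $O(\eta)$.*

*(c) $cI\preceq S_1+S_2\preceq c^{-1}I$ for a constant $c>0$.*

*Proof.* The matrices $H_l$, $l\ge1$, have disjoint supports. Each has at most four nonzero entries, of size at most $\sqrt{8/n}$. Together with (4), this gives $v^2=O(1/n)$ and $\tilde v^4=O(1/n)$.

Fix $(w,x)$. Fact (F1) with $t=n^{1/4}$ gives (a) with $\eta/2$ in place of $\eta$. Each resolvent entry is an $O(n^{-1/2}\eta^{-2})$-Lipschitz function of $(\xi_l)$. Gaussian concentration and (F2) therefore give (b). The total failure probability is $O(ne^{-cn^{1/4}})$.

With probability tending to one, $\|\Xi_1\|,\|\Xi_2\|\le3\sqrt n$, and the least singular values of $U$ and $U\pm V$ are bounded below. The latter holds because each is a standard Gaussian matrix divided by $\sqrt n$, with columns rescaled by factors in $[1,\sqrt2]$.

On this event $H$ is $O(1)$-Lipschitz in operator norm as a function of the bounded triple $(w,\sqrt{\tau_{\max}/w},x)$. The same is true of $H_{\rm free}$, because $\|\sum_lJ_l\otimes(\ell_l+\ell_l^*)\|\le2\|\sum_lJ_l^2\|^{1/2}$ for symmetric $J_l$. A union bound over a $1/n$-net of $O(n^3)$ admissible triples proves (a) and (b) for all pairs.

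The upper bound in (c) is immediate. For the lower bound, take $a,b\in\mathbb R^p$ and put $\alpha=(\sqrt w\,a+b)/2$ and $\alpha'=(\sqrt w\,a-b)/2$. Then

$$\begin{aligned}\sqrt w\,E_1\binom ab&=(U+V)\alpha+(U-V)\alpha',\\ E_2\binom ab&=(U+V)\alpha-(U-V)\alpha' .\end{aligned}\tag{5}$$

The parallelogram identity gives $S_1+S_2\succeq c'wI$. This suffices when $w$ exceeds a small constant.

For smaller $w$, the stacked matrix $\binom{E_1}{E_2}$ is within $O(w)$ of $\begin{bmatrix}U&w^{-1/2}V\\0&U\end{bmatrix}$. This triangular matrix has least singular value bounded below, since $\|w^{-1/2}V\|=O(1)$. ∎

**Lemma 2.** *Assume Lemma 1(c), and put $\zeta=wx$. Let $\Delta$ be the minimum of $1$ and the numbers $|\log(\hat\tau_j^{\pm1}/\zeta)|$. Then $H$ is invertible exactly when $\Delta>0$, and in that case $\|H^{-1}\|\asymp1/\Delta$. The normalized traces of the last two diagonal blocks of $H^{-1}$ are $-\hat k_1$ and $\hat k_2$, where*

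$$\hat k_1=(1-\gamma)(1+\hat M(\zeta)),\qquad \hat k_2=x(1-\gamma)(1-\hat M(\zeta)).\tag{6}$$

*In particular, $\hat k_2/\hat k_1=\hat\omega(\zeta)/w$ when $\hat k_1\ne0$.*

*Proof.* In sample canonical coordinates, the squared norms of the two vectors in (5) have $2\times2$ blocks $\begin{bmatrix}1&\pm\hat\sigma_j\\\pm\hat\sigma_j&1\end{bmatrix}$. The generalized eigenvalues of $(S_1,S_2)$ are therefore the $2p$ numbers $t=\hat\tau_j^{\pm1}/w$. Expressions at $t=\infty$ are interpreted as limits.

The Schur complement of the last two blocks of $H$ is $L=S_1-xS_2$. Relative to $S_1+S_2$, its eigenvalues are $(t-x)/(t+1)$. Lemma 1(c) gives $\|L^{-1}\|\asymp1/\Delta$, and block inversion gives the same for $H^{-1}$.

The last two diagonal blocks of $H^{-1}$ are $-I+E_1L^{-1}E_1^\top$ and $xI+x^2E_2L^{-1}E_2^\top$. Equation (6) now follows from

$$\begin{aligned}\operatorname{tr}(L^{-1}S_1)&=\sum_t\frac t{t-x}=p-(n-p)\hat M(\zeta),\\ x\operatorname{tr}(L^{-1}S_2)&=\sum_t\frac x{t-x}=-p-(n-p)\hat M(\zeta).\end{aligned}$$

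∎

The next lemma is where the constant $\kappa$ enters.

**Lemma 3.** *Let $w\in(0,1]$ satisfy $F(w)\ge KT$. Define*

$$c_i=\frac{v_i+u_i}{v_i-u_i},\qquad M=\frac1{2(n-p)}\sum_ic_i,\qquad
\mathcal K=\frac1n\sum_i\frac1{(u_i-v_i)^2}\begin{bmatrix}u_i^2&u_iv_i\\u_iv_i&v_i^2\end{bmatrix}.$$

*Then $|c_i|\le\frac{K+1}{K-1}$, $|M|\le\frac1{1+\sqrt2}$, and $\|\mathcal K\|\le\vartheta$ for a constant $\vartheta<1$.*

*Proof.* Put $\theta=(1-w)/(1+w)$. Then $f(\theta)\ge Kf(\sigma_j)$ and $\theta\ne\sigma_j$ for every $j$. Substitution gives

$$a_j:=\frac{c_{p+j}+c_j}2=\frac{\theta(1-\sigma_j^2)}{\sigma_j^2-\theta^2},\qquad
b_j:=\frac{c_{p+j}-c_j}2=\frac{\sigma_j(1-\theta^2)}{\sigma_j^2-\theta^2}.$$

We claim that

$$|a_j|\le a:=\frac1{K-1},\qquad |b_j|\le b:=\frac K{K-1}.\tag{7}$$

If $\theta<\sigma_j$, put $\rho=(1-\theta^2)/(1-\sigma_j^2)$, allowing $\rho=\infty$. Then $\rho\ge f(\theta)/f(\sigma_j)\ge K$. Since $a_j=\theta/(\rho-1)$ and $b_j=\sigma_j\rho/(\rho-1)$, (7) follows.

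If $\theta>\sigma_j$, then $K\le(1+\theta)/(1+\sigma_j)\le1+\theta-\sigma_j$. Hence $|a_j|+|b_j|\le1/(\theta-\sigma_j)\le a$, and (7) follows again.

This proves the bound on $c_i$. It also gives

$$|M|\le\frac{\gamma}{(1-\gamma)(K-1)}\le\frac\gamma{\gamma+\sqrt{2\gamma}}\le\frac1{1+\sqrt2}.$$

In the orthonormal basis $(-1,1)/\sqrt2$, $(1,1)/\sqrt2$, the matrix $\mathcal K$ becomes

$$\frac1n\sum_{j\le p}\begin{bmatrix}1&a_j\\a_j&a_j^2+b_j^2\end{bmatrix}.$$

By entrywise domination, its norm is at most that of $\gamma\begin{bmatrix}1&a\\a&a^2+b^2\end{bmatrix}$. Taking a Schur complement shows that this norm is below one exactly when $\frac\gamma{1-\gamma}a^2+\gamma b^2<1$, that is, when

$$\frac\gamma{1-\gamma}+\gamma K^2<(K-1)^2 .$$

The corresponding quadratic equation has roots $(1\pm\sqrt{2\gamma})/(1-\gamma)$. Since $K>\kappa$, the inequality holds with a fixed margin for all large $n$. ∎

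**Lemma 4.** *In the setting of Lemma 3, take $x=(1+M)/(1-M)$ and $k=(1-\gamma)(1+M)$. Then $(w,x)$ is admissible, $\|H_{\rm free}^{-1}\|=O(1)$, and*

$$\mathsf EH_{\rm free}^{-1}=G_0:=\mathrm{diag}\left(\left(\frac1{k(u_i-v_i)}\right)_{i\le2p};\ -kI_n;\ kI_n\right).$$

*Proof.* Admissibility follows from (3) and $|M|<1/2$. Since $|u_i-v_i|\ge1/|c_i|$, we have $\|G_0\|=O(1)$. Also,

$$\frac1n\sum_i\frac{u_i}{u_i-v_i}=\gamma-(1-\gamma)M,\qquad \frac1n\sum_i\frac{v_i}{u_i-v_i}=-\gamma-(1-\gamma)M .$$

With (4), these identities give $G_0^{-1}+\mathcal V(G_0)=H_0$. Put $\mathcal N=\sum_{l\ge1}G_0H_l\otimes\ell_l$. Using $\ell_l^*\ell_{l'}=\mathbf 1_{l=l'}$, we obtain

$$H_{\rm free}=(1+\mathcal N^*)(G_0^{-1}\otimes1)(1+\mathcal N).$$

The same relation gives $(\mathcal N^j)^*\mathcal N^j=\mathcal F^j(I)\otimes1$, where $\mathcal F(Y)=\mathcal V(G_0YG_0)$. By (4), the bounded map $\mathcal F$ exchanges the $(y_i)$ part and the $(y',y'')$ part of $\mathcal A$. Its square acts on $(y',y'')$ as $\mathcal K$. Thus $\|\mathcal N^j\|^2=O(\vartheta^{j/2})$.

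The Neumann series now gives $\|(1+\mathcal N)^{-1}\|=O(1)$, and

$$H_{\rm free}^{-1}=(1+\mathcal N)^{-1}(G_0\otimes1)(1+\mathcal N^*)^{-1}.$$

Since $\mathcal N^*$ annihilates the vacuum, the vacuum expectation of this operator is $G_0$. ∎

### B.3 Proof of Theorem 2(i)

Work on the event of Lemma 1.

**The maximizer is not excluded.** Choose $j$ with $F(\tau_j)=T$, and put $w=\tau_j$. Suppose that a gap point $\zeta$ excludes $w$. Since $\zeta/\hat\omega(\zeta)\in[1/3,3]$, the pair $(w,\zeta/w)$ is admissible by (3).

Lemma 2 gives $\|H^{-1}\|=O(1/\delta)$ and $|\hat k_1-\hat k_2|=O(\delta^2)$. By the resolvent identity and Lemma 1(b), the diagonal entries of $G(\mathrm i\eta)$ and $H^{-1}$ differ by $O(\eta/\delta^2)$. Write $G(\mathrm i\eta)=\mathrm{diag}((y_i);y'I;y''I)$. Then

$$|y_i|=O(1/\delta),\qquad |y'+y''|=O(\delta^2+\eta/\delta^2).$$

At the coordinate $i=p+j$ we have $u_i=v_i=1$. Hence (F3) and (4) give

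$$1=|y_i|\,|\mathrm i\eta+y'+y''|=O(\delta+\eta/\delta^3).$$

This is impossible for large $n$. Therefore $\hat T^+\ge T$.

**Every $w\in(0,1]$ with $F(w)\ge KT$ is excluded.** Choose $x$ as in Lemma 4 and put $\zeta=wx$. Lemmas 4 and 1(a) give $\|H^{-1}\|=O(1)$. The quantity $\Delta$ in Lemma 2 is thus bounded below, and so exceeds $\delta$.

By Lemma 1(b) and the resolvent identity, the diagonal entries of $H^{-1}$ and $G_0$ differ by $O(\eta)$. Hence $\hat k_1=k+O(\eta)$ and $\hat k_2=k+O(\eta)$. Equation (6) gives

$$\hat M(\zeta)=M+O(\eta),\qquad \hat\omega(\zeta)=w(1+O(\eta)).$$

Since $|M|\le1/(1+\sqrt2)<1/2$ and $\eta=o(\delta^2)$, the point $\zeta$ is a gap point that excludes $w$. Therefore $\hat T^+\le KT$. ∎

## C Lower Bound for Equal Widths

We use the following form of the Hunt–Stein theorem [20, Theorems 8.5.1 and 6.5.1; 21]. Suppose that a testing problem with Lebesgue densities is invariant under a closed group of invertible triangular matrices acting linearly. Such a group is solvable, hence amenable. Then every test can be replaced by an invariant test without increasing either maximal error probability.

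The full linear group is not amenable, so this theorem does not reduce our problem to the eigenvalue experiments of [15]. We work directly with the triangular invariant.

### C.1 Lemma for Theorems 2(ii) and 3

**Lemma 5.** *Let $Y$ be a standard Gaussian $N\times d$ matrix with $N>d$, and let $Y=QR$ be its QR decomposition, with $R_{ii}>0$. There is a random unit vector $v$, independent of $Y$, such that*

$$Yv/\|Yv\|=Q\xi,$$

*where $\xi$ is uniform on the unit sphere of $\mathbb R^d$ and independent of $Q$.*

*Proof.* By Bartlett's decomposition, $Q$ is Haar distributed and independent of $R$. The entries of $R$ are independent, with $R_{ii}\sim\chi_{N-i+1}$ and $R_{ik}\sim N(0,1)$ for $k>i$.

Independently, let $\beta_i$ be the first coordinate of a uniform unit vector in $\mathbb R^{N-i+1}$. Then $R_{ii}\beta_i\sim N(0,1)$. For $i=d,\dots,1$, define

$$\tilde v_i=\beta_i\sqrt{1-s_i},\qquad s_i=\sum_{k>i}\tilde v_k^2\le1 .$$

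Condition on the rows of $R$ and the $\beta_k$ with index larger than $i$. Then $(R\tilde v)_i$ is a sum of independent $N(0,1-s_i)$ and $N(0,s_i)$ variables. Thus $R\tilde v$ is standard Gaussian and independent of $Q$. Take $v=\tilde v/\|\tilde v\|$ and $\xi=R\tilde v/\|R\tilde v\|$. ∎

The inner product of two independent uniform unit vectors in $\mathbb R^d$ has density

$$\pi_d(t)=\nu_d(1-t^2)^{(d-3)/2}.$$

The normalizing constant $\nu_d$ is increasing in real $d>1$, and $\nu_d\sim\sqrt{d/(2\pi)}$.

### C.2 Proof of Theorem 2(ii)

Fix $\lambda\in(K,\kappa)$. Suppose that $T\le\tilde T\le KT$ fails with probability at most $\alpha$ throughout $\mathcal G$. We show that $\alpha$ is bounded below.

**Reduction to a test.** Let $X$ have $n$ independent $N(0,A)$ rows. Let $W=X\Theta+E$, where $E$ is independent of $X$ and has independent $N(0,\Psi)$ rows, with $\Psi\succ0$. Set

$$Z^\top=X,\qquad Z'^\top=X+\sqrt\epsilon\,W .$$

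The numbers $1-\sigma_j^2$ are the eigenvalues of $(A+O(\sqrt\epsilon))^{-1}\epsilon\Psi$. For fixed $(A,\Theta,\Psi)$, it follows that $T/\epsilon\to4\lambda_{\max}(A^{-1}\Psi)$ as $\epsilon\to0$.

Keep $n$ fixed, and view $\mathbf 1\{\tilde T>4\epsilon\sqrt{K\lambda}\}$ as a function of $(X,W)$. A weak-* limit point in $L^\infty$ as $\epsilon\to0$ is a test of

$$\Psi=A\qquad\text{against}\qquad\lambda_{\max}(A^{-1}\Psi)=\lambda$$

with both maximal errors at most $\alpha$.

This problem is invariant under $(X,W)\mapsto(X\Gamma,(W+X\Theta_0)\Gamma)$, where $\Theta_0$ is arbitrary and $\Gamma$ is upper triangular with positive diagonal. By Hunt–Stein we may take the test to be invariant.

Put $m=n-p$ and $N=m+n$. Let the columns of $O$ form an orthonormal basis of $\mathrm{col}(X)^\perp$, chosen measurably from $\mathrm{col}(X)$. Then $O^\top W$ has $m$ independent $N(0,\Psi)$ rows and is independent of $X$. Write

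$$Y=\binom{O^\top W}{X}=QR .$$

An invariant test is a function $\phi(Q)$.

**The two hypotheses.** Under $\mathbb P_0$ take $A=\Psi=I$. Choose $\omega_1,\omega_2$ with $\omega_1/\omega_2=\lambda$ and $m\omega_1+n\omega_2=N$. Under $\mathbb P_1$, draw $v$ from the law in Lemma 5 and take

$$\Psi=I+(\omega_1-1)vv^\top,\qquad A=I+(\omega_2-1)vv^\top .$$

Put $\Omega=\mathrm{diag}(\omega_1I_m,\omega_2I_n)$, $y=Yv$, $u=y/\|y\|$ and $s=u^\top\Omega^{-1}u$. Under $\mathbb P_1$ we have $y\sim N(0,\Omega)$. Its direction has density $h(u)=(\det\Omega)^{-1/2}s^{-N/2}$ relative to the uniform law. Given $v$, the likelihood ratio is

$$(\det\Omega)^{-1/2}e^{-\|y\|^2(s-1)/2}\le h(u)\,e^{(N-\|y\|^2)(s-1)/2},$$

where we used $\log s\le s-1$.

Under $\mathbb P_1$, both $\|y\|^2$ and $y^\top\Omega^{-1}y$ have mean $N$ and variance $O(N)$. For a large constant $L$, the bounds

$$\big|\|y\|^2-N\big|\le L\sqrt N,\qquad |s-1|\le L/\sqrt N$$

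therefore hold with probability at least $3/4$. Let $\mathcal B$ be the set of $u$ satisfying the second bound, and put $\Lambda(Q)=\mathbb E_\xi[(h\mathbf 1_{\mathcal B})(Q\xi)]$. Lemma 5 and Cauchy–Schwarz give

$$1-\alpha\le\mathbb E_1\phi\le\frac14+e^{L^2/2}\,\mathbb E_0[\phi\Lambda]\le\frac14+e^{L^2/2}\sqrt{\alpha\,\mathbb E_0\Lambda^2}.\tag{8}$$

It remains to show that $\mathbb E_0\Lambda^2=O(1)$.

**The second moment.** For independent uniform $\xi,\xi'$, the law of $(Q\xi,Q\xi')$ is rotation invariant, and its inner product $t$ has density $\pi_p$. Relative to two independent uniform unit vectors in $\mathbb R^N$, the pair has density $\pi_p(t)/\pi_N(t)\le(1-t^2)^{-m}$, since $N-p=2m$. Hence

$$\mathbb E_0\Lambda^2\le\mathbb E\left[\mathbf 1_{\mathcal B}(u)\mathbf 1_{\mathcal B}(u')(1-\langle u,u'\rangle^2)^{-m}\right],$$

where now $u,u'$ are independent with density $h$.

Let $a,a'$ be the squared norms of the first $m$ coordinates of $u,u'$. Then

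$$t=\langle u,u'\rangle=b_1t_1+b_2t_2,\qquad b_1=\sqrt{aa'},\quad b_2=\sqrt{(1-a)(1-a')}.$$

Here $b_1+b_2\le1$, and $t_1\sim\pi_m$ and $t_2\sim\pi_n$ are independent of each other and of $a,a'$.

Since $s=a/\omega_1+(1-a)/\omega_2$, on $\mathcal B$ we have $a=m\lambda/(m\lambda+n)+O(N^{-1/2})$. Uniformly for $u,u'\in\mathcal B$, it follows that

$$2m\left(\frac{b_1^2}m+\frac{b_2^2}n\right)\to\frac{2(1-\gamma)((1-\gamma)\lambda^2+1)}{((1-\gamma)\lambda+1)^2}.$$

The limit is below one exactly when $((1-\gamma)\lambda-1)^2<2\gamma$. This holds because $1<\lambda<\kappa$. Fix $\vartheta<1$ above the limit. For large $n$ and every integer $k\ge1$, Jensen's inequality and Cauchy–Schwarz give

$$2m\,t^{2k}\le2m\left(b_1|t_1|^k+b_2|t_2|^k\right)^2\le\vartheta\left(mt_1^{2k}+nt_2^{2k}\right).$$

Divide by $2k$, sum over $k$, and exponentiate to obtain

$$(1-t^2)^{-m}\le(1-t_1^2)^{-\vartheta m/2}(1-t_2^2)^{-\vartheta n/2}.$$

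The right side has expectation $\nu_m\nu_n/(\nu_{(1-\vartheta)m}\nu_{(1-\vartheta)n})$, which tends to $1/(1-\vartheta)$. Thus $\mathbb E_0\Lambda^2=O(1)$, and (8) bounds $\alpha$ below. ∎

## D Minimax Rate for General Widths

Write $q=p'$, $m=n-q$, $X=Z^\top$ and $X'=Z'^\top$. All constants in this appendix are absolute.

We have $p/n\le r^2$. Considering $q\ge n/2$ and $q<n/2$ separately gives

$$r^4\le p/m\le2\max\{r^2,r^4\}.$$

This also proves the consistency criterion stated after Theorem 3.

### D.1 Proof of Theorem 3: Upper Bound

We may assume $r\le1/2$, so that $p\le m$. If $p=q$, Theorem 1 bounds the loss by a constant times the relative covariance error $\varepsilon$. Its expectation is $O(\sqrt{p/n})=O(r)$.

Now let $p<q$. In canonical coordinates,

$$X=X_0'D+\Xi(I-D^2)^{1/2},$$

where $D=\mathrm{diag}(\sigma_j)$, $X_0'$ consists of the first $p$ columns of $X'$, and $\Xi$ is an independent standard Gaussian matrix. Let $\Pi$ project onto $\mathrm{col}(X')$, and put $\hat E=X^\top(I-\Pi)X/m$. The numbers $\tilde\sigma_j^2$ in (2) are the positive parts of the eigenvalues of $\hat A^{-1}(\hat A-\hat E)$.

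Define

$$J=\frac qn\left(\frac{\Xi^\top\Pi\Xi}q-\frac{\Xi^\top(I-\Pi)\Xi}m\right),$$

$$e=\|\hat A-I\|+\left\|\frac{X_0'^\top X_0'}n-I\right\|+\left\|\frac{X_0'^\top\Xi}n\right\|+\|J\|^{1/2}.$$

Gaussian covariance bounds [22] show that the first three terms have expectation $O(\sqrt{p/n})$. They also give

$$\mathbb E\|J\|\lesssim\frac qn\left(\sqrt{p/q}+\sqrt{p/m}\right)\lesssim r^2 .$$

Hence $\mathbb Ee=O(r)$.

For a unit vector $a$, put $y=\|Da\|\le1$. Expanding $\hat A-\hat E$ gives

$$|a^\top(\hat A-\hat E)a-y^2|\le ey^2+2ey+e^2 .$$

If $e\le1/2$, the quotient $a^\top(\hat A-\hat E)a/(a^\top\hat Aa)$ is therefore $y^2+O(ey+e^2)$. The square root of its positive part is $y+O(e)$. By the Courant–Fischer theorem, $\max_j|\tilde\sigma_j-\sigma_j|=O(e)$.

For $p<q$, formula (1) equals $\max_jg(\sigma_j)$, where $g=f$ on $[0,\varphi]$ and $g(\sigma)=1+(1-\sigma^2)+(1-\sigma^2)^2$ on $[\varphi,1]$. The function $g$ is Lipschitz and at least one, so the loss is $O(e)$. If $e>1/2$, the loss is at most $2e$. Taking expectations proves the upper bound. ∎

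### D.2 Proof of Theorem 3: Lower Bound

Put $\theta=c_0\min\{1,r\}$ for a small constant $c_0\le1/4$. With $A=I$ and $C$ arbitrary, consider testing $B=0$ against canonical correlations $(\theta,0,\dots,0)$. The two values of $T$ are $2$ and $f(\theta)\ge2+\theta$. Thresholding an estimator at their geometric mean gives a test. It thus suffices to show that every test has maximal error bounded below.

By Hunt–Stein, we may assume that the test depends only on $(X,Q)$, where $X'=QR$. Take $C=I$. Under the alternative take $B=\theta av^\top$, where $a$ is a uniform unit vector in $\mathbb R^p$ and $v$ is drawn independently as in Lemma 5 with $(N,d)=(n,q)$. Conditionally on $(X',a,v)$,

$$Xa\sim N\left(\theta\|X'v\|\,Q\xi,\ (1-\theta^2)I\right),$$

and the remaining directions of $X$ are standard Gaussian.

Since $\|X'v\|\sim\chi_n$, replacing it by $\sqrt n$ changes the law by $O(\theta)$ in total variation. This is at most $1/4$ for small $c_0$. Let $\Lambda(X,Q)$ be the likelihood ratio of the modified mixture to the null. As in (8), it suffices to show that $\mathbb E_0\Lambda^2=O(1)$.

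Take an independent copy $(a',\xi')$ of $(a,\xi)$. Put $\rho=\theta^2\langle a,a'\rangle$ and $t=\langle\xi,\xi'\rangle$, which are independent. Gaussian integration, in the form of Mehler's formula, gives

$$\mathbb E_0\Lambda^2=\mathbb E\,e^{n\psi(t)},\qquad \psi(t)=-\frac12\log(1-\rho^2)+\frac{\rho t-\rho^2}{1-\rho^2}.$$

The inequality $\log x\le x-1$ yields

$$\psi(t)\le\frac{\rho t}{1-\rho^2},\qquad \psi(t)+\frac12\log(1-t^2)\le-\frac{(t-\rho)^2}2 .$$

Suppose first that $q\ge4$. Put $k=q-3\ge q/4$ and $\mu=(m+3)\rho/(1-\rho^2)$. Apply the second inequality to $k$ of the $n$ copies of $\psi$, and the first to the remaining $m+3$. This gives

$$\begin{aligned}\mathbb E_te^{n\psi(t)}&\le\nu_q\int_{\mathbb R}e^{-k(t-\rho)^2/2+\mu t}\,dt\\&=\nu_q\sqrt{2\pi/k}\;e^{\mu\rho+\mu^2/(2k)}\lesssim e^{O(\rho^2nm/q)}.\end{aligned}$$

For $q\le3$, the same final bound follows from the first inequality, the symmetry of $t\in[-1,1]$, and $n\le4m$.

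Finally, $\rho^2nm/q\le c_0^4\,p\,\langle a,a'\rangle^2$. The even moments of $\sqrt p\,\langle a,a'\rangle$ are at most those of a standard Gaussian. Hence $\mathbb E_0\Lambda^2=O(1)$ when $c_0$ is small enough. Every test has maximal error bounded below, so the minimax risk is at least a constant times $\theta$. ∎
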